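\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\Vac}{\mathrm{Vac}}
\newcommand{\BC}{\mathrm{BC}}
\DeclareMathOperator{\cnt}{content}
\DeclareMathOperator{\tp}{tp}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{The Worlds of Positive Equivalence Relations\\ and Their Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}
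\maketitle

\begin{abstract}
\noindent
Belanger, Gao, Jain, Li and Stephan studied learning from text in the
world given by a positive, that is, recursively enumerable (r.e.),
equivalence relation $\eta$ with infinitely many classes. Several of
their answers depend on which unions of $\eta$-classes are r.e. The
present work determines all possibilities. With the classes numbered by
their least elements, a family consists of precisely the r.e.\ sets of
classes of some $\eta$ iff it is closed under finite unions and
intersections, contains the finite sets and the whole domain, and is
uniformly recursive in the halting problem. Moreover, $\eta$ can be
chosen so that its r.e.\ relations of all arities are just the positive
combinations of these sets and equality. Modulo finite sets, one obtains
exactly the nontrivial bounded distributive lattices with a
$\Sigma_3$-presentation.

Two theorems on learning follow. (a) For every $\eta$ there is a sequence
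of explanatorily learnable families whose union is behaviourally
correctly learnable, while the union of the first $n$ is not
vacillatorily learnable with probability above $1/n$. (b) The family of
all $\eta$-closed r.e.\ sets is behaviourally correctly learnable with
positive probability iff all its members arise from finitely many of them
by adding finitely many classes. The optimal probability is then
$1/(h+1)$, where $h$ is the height of the lattice modulo finite sets.
Every $h \geq 1$ occurs, but this case never arises for the word problem
of an infinite finitely generated group.
\end{abstract}

\section{Introduction}

In Gold's model of inductive inference \cite{Go67}, a learner reads a
list of the members of an unknown language and has to arrive, in the
limit, at a program enumerating it. Often the data are only names, and
one object has many of them: different words denote the same element of a
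group and different formulas express the same theorem. Typically one can
confirm, but not refute, that two names denote the same object. Equality
is then a \emph{positive} (r.e.) equivalence relation $\eta$ in the sense
of Ershov \cite{Er71}, and the meaningful languages are the r.e.\ unions
of $\eta$-classes. Throughout this work, $\eta$ has infinitely many
classes.

Gavryushkin, Khoussainov, Stephan and their coauthors
\cite{FKST16,GJKS14,GKS16} asked which algebras, graphs and linear orders
can be realised over a given $\eta$. Belanger, Gao, Jain, Li and Stephan
\cite{BGJLS} brought this question to learning theory. They showed that
behaviourally correct learning is stronger than vacillatory learning for
every $\eta$, and that explanatory learning is never closed under union.
Other classical facts turned out to depend on the supply of $\eta$-closed
r.e.\ sets. For instance, behaviourally correct learning is closed under
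union exactly when $\N$ is the only such set with infinitely many
classes. Thus, in order to know how far the classical theory generalises,
one has to know which worlds there are: which families can be the family
of \emph{all} $\eta$-closed r.e.\ sets?

Some worlds are well known. Equality gives the lattice of all r.e.\ sets.
The minimal dark relations of Andrews and Sorbi \cite{AS19} and the
relation $\vartheta$ of \cite[Theorem 20]{BGJLS} give only the finite
sets and the whole domain. Collapsing a simple set to one class gives,
modulo finite sets, the lattice of its r.e.\ supersets; by Lachlan's
theorem on hyperhypersimple sets \cite{La68}, every nontrivial
$\Sigma_3$ Boolean algebra arises in this way.

The main result of the present work, Theorem~\ref{thm:main}, answers the
question in full. Let $a_0<a_1<\ldots$ be the least elements of the
$\eta$-classes and let $K$ be the halting problem.
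\begin{quote}
For a family $\cF$ of subsets of $\N$, there is an $\eta$ with
$$\textstyle \cF=\{X : \bigcup_{n\in X}[a_n] \mbox{ is r.e.}\}$$
iff $\cF$ is uniformly $K$-recursive, is closed under finite unions and
intersections, and contains $\N$ and all finite sets.
\end{quote}
So, apart from the evident closure properties, the worlds are Angluin's
indexed families \cite{An80} taken one jump higher. The construction also
controls the r.e.\ relations of every arity, and so it determines all
structures of finite signature realised by the constructed $\eta$. It
follows that the lattices of closed r.e.\ sets modulo finite sets are
exactly the nontrivial bounded distributive $\Sigma_3$ lattices
(Theorem~\ref{thm:sigma3}), and one obtains an axiomatisation of the
first-order properties shared by all worlds (Corollary~\ref{cor:fo}).

In view of this variety, one may ask how much learning theory holds in
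all worlds. We study the quantitative forms of the non-union theorem,
namely learning by teams and probabilistic learning. These were
introduced by Smith \cite{Sm82} and Pitt \cite{Pi89} and were
investigated for languages by Jain and Sharma \cite{JS96}.
Theorem~\ref{thm:absolute} shows that the explanatory and vacillatory
team hierarchies are strict for every $\eta$, and that some behaviourally
correctly learnable family is not vacillatorily learnable with any
positive probability. This contains the two results of \cite{BGJLS} on
all $\eta$ quoted above. In contrast, the behaviourally correct team
hierarchy can stop at any level $n\geq2$. Theorem~\ref{thm:bc} reads off
from the world the best probability with which all its languages can be
learnt behaviourally correctly, and Theorem~\ref{thm:groups} shows that
this hierarchy never stops over an infinite finitely generated group.

\section{Preliminaries}

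Recursion-theoretic notation follows Soare \cite{So87}. The r.e.\ sets
are $W_0,W_1,\ldots$, and $W_{e,s}$ is the finite part of $W_e$
enumerated within $s$ steps. We use freely that the $K$-recursive
functions are those computable in the limit and that the $K$-r.e.\ sets
are the $\Sigma_2$ sets. The output of a computation is assumed not to
exceed its number of steps.

Let $\eta$ be a positive equivalence relation. The sequence
$a_0<a_1<\ldots$ of least representatives is $K$-recursive. We write
$[D]$ for the $\eta$-closure of $D$ and $[x]$ for the class of $x$. An
$\eta$-closed set is \emph{$\eta$-finite} if it consists of finitely many
classes, \emph{$\eta$-infinite} otherwise, and \emph{$\eta$-cofinite} if
its complement is $\eta$-finite. The sets
$A_m=[\{a_0,\ldots,a_{m-1}\}]$ are uniformly r.e.\ \cite{BGJLS}, and
$A_m$ contains every number below $m$.

\begin{defn}
For $R\subseteq\N^r$ let $R^\eta$ be the union of the sets
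$[a_{n_1}]\times\cdots\times[a_{n_r}]$ with $(n_1,\ldots,n_r)\in R$. The
\emph{world} of $\eta$ is
$$\cW(\eta)=\{X\subseteq\N : X^\eta \mbox{ is r.e.}\}.$$
The lattice of $\eta$-closed r.e.\ sets is denoted by $\cE(\eta)$ and its
quotient modulo $\eta$-finite differences by $\cE^*(\eta)$.
\end{defn}

\noindent
The map $X\mapsto X^\eta$ is an isomorphism from $\cW(\eta)$ onto
$\cE(\eta)$.

\begin{defn}
A \emph{set lattice} is a family of subsets of $\N$ which contains $\N$
and all finite sets and is closed under finite unions and intersections.
A family is \emph{$K$-indexed} if it can be written as
$\{X_0,X_1,\ldots\}$ with $\{(j,n):n\in X_j\}\leq_T K$. A relation on
$\N$ is \emph{$\cF$-elementary} if it is defined by a formula built with
$\wedge$ and $\vee$ from formulas $x_i=x_j$ and $x_i\in X$, where
$X\in\cF$.
\end{defn}

\noindent
For a set lattice $\cF$, the unary $\cF$-elementary relations are the
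members of $\cF$.

As in \cite{BGJLS}, an \emph{$\eta$-family} is an infinite family of
$\eta$-closed sets with a uniformly r.e.\ one-one numbering. The
following criterion was derived there from a theorem of Kummer
\cite{Ku90}.

\begin{prop}[{\cite[Proposition 10]{BGJLS}}]\label{prop:family}
Let $f$ be recursive and strictly increasing. A uniformly r.e.\ family of
$\eta$-closed sets which contains all sets $A_{f(i)}$ is an
$\eta$-family.
\end{prop}

\begin{cor}\label{cor:family}
If $S$ is $K$-r.e.\ and $m_0\in\N$, then
$\{[W_e]:e\in S\}\cup\{A_m:m\geq m_0\}$ is an $\eta$-family.
\end{cor}

\begin{proof}
Let $e\in S\Leftrightarrow\exists y\,\forall z\,P(e,y,z)$ with $P$
recursive. For each pair $(e,y)$, enumerate $[W_e]$ until a $z$ with
$\neg P(e,y,z)$ is found. If this happens, complete the set to an $A_m$
where $m\geq m_0$ exceeds all numbers enumerated so far. Together with
the $A_m$, $m\geq m_0$, these sets form a uniformly r.e.\ numbering of
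the family, and Proposition~\ref{prop:family} applies.
\end{proof}

\section{Learnability}

A \emph{text} for $L$ is an infinite sequence $T$ over $L\cup\{\#\}$ in
which every member of $L$ occurs. Its prefix of length $t$ is $T[t]$. A
\emph{string over $L$} is a finite sequence $\sigma$ over $L\cup\{\#\}$,
and $\cnt(\sigma)$ is the set of numbers in it. A \emph{learner} is a
recursive map from strings to numbers. The conjecture $e$ stands for
$[W_e]$ and is called an \emph{index} of that set.

\begin{defn}[Gold \cite{Go67}, Case and Lynes \cite{CL82}, Case \cite{Ca99}]
A sequence of conjectures is \emph{behaviourally correctly} ($\BC$)
successful for $L$ if almost all its terms are indices of $L$. It is
\emph{vacillatorily} ($\Vac$) successful if, in addition, it has only
finitely many different terms, and \emph{explanatorily} ($\Ex$)
successful if it converges to an index of $L$. A learner \emph{$I$-learns}
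a family if its conjectures are $I$-successful for $L$ on every text for
every member $L$. A \emph{finite} learner may abstain for a while, but on
each such text it must make a first conjecture, which has to be correct.
\end{defn}

\begin{defn}[Smith \cite{Sm82}, Pitt \cite{Pi89}, Jain and Sharma \cite{JS96}]
Let $I$ be one of $\Ex$, $\Vac$ and $\BC$.
\begin{enumerate}[(1)]
\item A \emph{team} of $n$ learners $I$-learns $\cL$ if on each text for
each $L\in\cL$ at least one of the learners is $I$-successful.
\item A \emph{probabilistic learner} is a recursive function
$M(\sigma,\rho)$, where $\rho$ is a binary string of length $|\sigma|$.
Its run on a text $T$ with a sequence $Z$ of fair coin tosses consists of
the conjectures $M(T[t],Z[t])$. It $I$-learns $\cL$ \emph{with
probability $p$} if on each text for each $L\in\cL$ the run is
$I$-successful with probability at least $p$. ``With probability above
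$q$'' means ``with probability $p$ for some $p>q$''.
\end{enumerate}
\end{defn}

\noindent
A team of size $n$ yields a learner with probability $1/n$, by following
a randomly chosen member. A machine can be slowed down: at time $t$,
simulate it for $t$ steps on successively longer prefixes of the input
and repeat the last conjecture obtained, or $0$ if there is none. This
does not affect success. Hence there is a recursive list of total
probabilistic learners which contains a slowed down copy of each
probabilistic learner.

For a probabilistic learner $M$, let $\mu_\sigma(S)$ be the fraction of
the $\rho\in\{0,1\}^{|\sigma|}$ with $M(\sigma,\rho)\in S$. The locking
sequence argument of Blum and Blum \cite{BB75} takes the following form.

\begin{prop}\label{prop:lock}
Let $\sigma$ be a string over $L$ and let $J$ be the set of indices of
$L$.
\begin{enumerate}[(a)]
\item If $M$ $\BC$-learns $L$ with probability above $q$, then $\sigma$
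has an extension $\sigma'$ over $L$ such that $\mu_{\sigma'\tau}(J)\geq q$
for all $\tau$ over $L$.
\item If $M$ $\Vac$-learns $L$ with probability above $q$, then the same
holds with $J\cap\{0,\ldots,b\}$ in place of $J$, for some $b$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that the conclusion of (b) fails. Extend $\sigma$ to a text $T$
for $L$ by appending, for $b=0,1,\ldots$, first the next item of a fixed
text for $L$ and then a string over $L$ after which the prefix $T[t_b]$
obtained satisfies $\mu_{T[t_b]}(J\cap\{0,\ldots,b\})<q$. In a
$\Vac$-successful run, the conjecture at time $t_b$ lies in
$J\cap\{0,\ldots,b\}$ for almost all $b$. By Fatou's lemma this has
probability at most $q$, a contradiction. For (a), omit the bound on the
indices.
\end{proof}

\section{The Characterisation of the Worlds}

The main theorem says that the obvious necessary conditions on a world
are sufficient.

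\begin{thm}\label{thm:main}
A family $\cF$ is the world of a positive equivalence relation iff it is
a $K$-indexed set lattice. For each such $\cF$ there is an $\eta$
satisfying:
\begin{enumerate}[(1)]
\item For every $r\geq1$ and $R\subseteq\N^r$, the relation $R^\eta$ is
r.e.\ iff $R$ is $\cF$-elementary.
\item The function $n\mapsto a_n$ dominates every recursive function.
\end{enumerate}
\end{thm}

\noindent
As in \cite{AS19,BGJLS}, unwanted r.e.\ sets are destroyed by merging
classes. As in the constructions of Friedberg \cite{Fr58} and Lachlan
\cite{La68}, the verification uses finite information about the eventual
behaviour of the markers. The point here is to let the approximation to
$\cF$ govern all merges. The $e$-th r.e.\ relation may only cause merges
which respect the first $e$ members of $\cF$, and a discarded class is
merged with the remaining class that resembles it most.

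\begin{proof}
Every world is a set lattice, and it is $K$-indexed by the sets
$\{n:a_n\in[W_e]\}$. Conversely, let $\cF=\{X_0,X_1,\ldots\}$ be a
$K$-indexed set lattice. It suffices to construct $\eta$ with (1) and
(2), as (1) for $r=1$ says that $\cW(\eta)=\cF$.

Fix a recursive approximation $X_{j,s}(n)\in\{0,1\}$ to $X_j(n)$. The
\emph{$k$-type} of $n$ and its $k$-type at stage $s$ are
$$\tp_k(n)=\{j<k:n\in X_j\},\qquad \tp_{k,s}(n)=\{j<k:X_{j,s}(n)=1\}.$$
The type of a tuple is the tuple of the types of its entries. For a
finite set $\alpha$ let $X_\alpha=\bigcap_{j\in\alpha}X_j\in\cF$, with
$X_\emptyset=\N$. Let $R_0,R_1,\ldots$ be an effective list of all r.e.\
relations, where $R_e$ has arity $r_e\geq1$ and finite approximations
$R_{e,s}$.

\medskip\noindent
{\bf Construction.} After stage $s$, the numbers $0,\ldots,s$ are
distributed over nonempty \emph{boxes} at the \emph{positions}
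$0,\ldots,h_s$. Initially $h_0=0$ and box $0$ is $\{0\}$. A tuple
$\bar n$ of $r_e$ positions is \emph{$e$-marked at $s$} if some
$\bar x\in R_{e,s}$ has each $x_i$ in box $n_i$ after stage $s$.

At stage $s+1$, a number $m$ with $1\leq m\leq h_s$ \emph{requires
attention} if one of the following holds.
\begin{enumerate}[(a)]
\item $X_{j,s+1}(n)\neq X_{j,s}(n)$ for some $j,n\leq m$, or
$\varphi_j(m)$ halts in exactly $s$ steps for some $j\leq m$.
\item There are $e<m$ and two $r_e$-tuples of positions, a \emph{source}
$\bar p$ and a \emph{target} $\bar n$, such that
\begin{itemize}
\item the $p_i$ are pairwise distinct and $n_i<m\leq p_i$ for all $i$;
\item $\bar p$ is $e$-marked at $s$ and $\bar n$ is not;
\item $\tp_{e,s}(p_i)\subseteq\tp_{e,s}(n_i)$ for all $i$.
\end{itemize}
\end{enumerate}
Let $m$ be the least number requiring attention, and $m=h_s+1$ if there
is none. Then do the following.
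\begin{enumerate}[1.]
\item If (b) holds for $m$, take the least $e$ witnessing it and, for
this $e$, take $\bar p,\bar n$ with $\max\bar n$ as small as possible.
Pour the content of box $p_i$ into box $n_i$ for every $i$. This is
called an \emph{$e$-step}, and the $e$-type of $\bar p$ at $s$ is its
\emph{source type}.
\item Pour each remaining box $p\geq m$ into a box $q<m$ for which
$\max\{k\leq s:\tp_{k,s}(q)=\tp_{k,s}(p)\}$ is as large as possible.
\item Let box $m$ be $\{s+1\}$ and let $h_{s+1}=m$.
\end{enumerate}
Define $x\,\eta\,y$ iff $x$ and $y$ are at some stage in the same box.
Boxes are never split, so $\eta$ is an r.e.\ equivalence relation.

\begin{clm}\label{clm:limit}
The numbers $h_s$ tend to infinity, the content of box $n$ converges to
$[a_n]$, and (2) holds.
\end{clm}

\noindent{\it Proof:}
Assume inductively that $h_s\geq m$ from some stage on, where $m\geq1$.
From then on the boxes below $m$ only grow, and $h_{s+1}=m$ only if $m$
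requires attention. Condition (a) holds for $m$ finitely often. Each
action due to (b) permanently $e$-marks a new tuple of positions below
$m$, for some $e<m$; this also happens finitely often. Hence $h_s>m$ from
some stage on.

So every box eventually only grows. A number can move only to lower
positions and therefore comes to rest. Thus the limits of the boxes are
the $\eta$-classes, and there are infinitely many of them. At every stage
the minima of the boxes increase with their positions, so box $n$
converges to $[a_n]$. If $m\geq\max\{j,1\}$ and $\varphi_j(m)$ halts in
exactly $s$ steps, then $h_{s+1}\leq m$. Therefore the final box $m$ is
created at stage $s+1$ or later, and $a_m>s\geq\varphi_j(m)$.

\medskip\noindent
Let $Y_e$ be the set of all $\bar n$ for which $R_e$ meets
$[a_{n_1}]\times\cdots\times[a_{n_{r_e}}]$. A tuple in $Y_e$ is
$e$-marked at almost all stages and a tuple outside $Y_e$ at only
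finitely many. Call an $r_e$-tuple $\bar\alpha$ of subsets of
$\{0,\ldots,e-1\}$ \emph{$e$-full} if
$$X_{\alpha_1}\times\cdots\times X_{\alpha_{r_e}}\subseteq Y_e.$$
An $e$-full tuple stays $e$-full when its entries are enlarged.

\begin{clm}\label{clm:full}
For each $e$ the following hold.
\begin{enumerate}[(i)]
\item There is a $b$ such that each tuple in $Y_e$ whose entries are
pairwise distinct and at least $b$ has an $e$-full $e$-type.
\item All but finitely many $e$-steps have an $e$-full source type.
\end{enumerate}
\end{clm}

\noindent{\it Proof:}
There are finitely many tuples $\bar\alpha$, so it suffices to exclude
each one that is not $e$-full. For such an $\bar\alpha$, fix
$\bar n\notin Y_e$ with $\alpha_i\subseteq\tp_e(n_i)$ for all $i$, and
fix $m$ larger than $e$ and $\max\bar n$.

If some $\bar p\in Y_e$ of $e$-type $\bar\alpha$ had pairwise distinct
entries, all at least $m$, then $m$ would require attention at almost all
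stages. This contradicts Claim~\ref{clm:limit}, and (i) follows.

In every sufficiently late $e$-step with source type $\bar\alpha$, the
tuple $\bar n$ is a possible target. The target actually chosen therefore
has no entry above $\max\bar n$. Once the boxes up to $\max\bar n$ only
grow, each such step permanently $e$-marks one more of finitely many
tuples. This proves (ii).

\begin{clm}
If $R\subseteq\N^r$ and $R^\eta$ is r.e., then $R$ is $\cF$-elementary.
\end{clm}

\noindent{\it Proof:}
Use induction on $r$. Choose $e$ with $R_e=R^\eta$, so that $Y_e=R$, and
take $b$ from Claim~\ref{clm:full}(i). Then $R$ is the finite union of
\begin{itemize}
\item the products $X_{\alpha_1}\times\cdots\times X_{\alpha_r}$ for the
$e$-full $\bar\alpha$;
\item the sets $\{\bar n\in R:n_i=n_j\}$ for $i\neq j$;
\item the sets $\{\bar n\in R:n_i=c\}$ for $c<b$.
\end{itemize}
The products are $\cF$-elementary. If $r=1$, the other sets are finite.
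If $r>1$, deleting the coordinate $i$ from one of them gives a relation
$Q$ of arity $r-1$. The relation $Q^\eta$ is r.e., since it arises from
$R^\eta$ by substituting $x_j$ or $a_c$ for $x_i$. So $Q$ is
$\cF$-elementary. The set in question is defined by the formula for $Q$
together with $n_i=n_j$ or $n_i\in\{c\}$.

\begin{clm}\label{clm:re}
For each $k$, the set $X_k^\eta$ is r.e.
\end{clm}

\noindent{\it Proof:}
Let $\ell=k+1$. Call a subset of $\{0,\ldots,k\}$ \emph{genuine} if it
equals $\tp_\ell(n)$ for some $n$. Choose $b>\ell$ such that each genuine
set is the $\ell$-type of some $n<b$. By Claims~\ref{clm:limit} and
\ref{clm:full} there is an $s_0\geq\ell$ such that for all $s\geq s_0$:
\begin{itemize}
\item $h_s\geq b$, and $\tp_{\ell,s}(n)=\tp_\ell(n)$ for all $n<b$;
\item any $e$-step with $e<\ell$ at stage $s+1$ has an $e$-full source
type.
\end{itemize}
Call a position $p\leq h_s$ \emph{safe at $s$} if
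\begin{itemize}
\item $\tp_{\ell,s}(n)$ is genuine for all $n\leq p$, and
\item for each $e<\ell$, every $r_e$-tuple of positions at most $p$ whose
$e$-type at $s$ is $e$-full is $e$-marked at $s$.
\end{itemize}
This is decidable, given the finite lists of the genuine sets and of the
$e$-full tuples for $e<\ell$. Each position is safe at almost all stages,
and all positions below a safe position are safe.

Enumerate $x$ into a set $U$ iff the following holds for some $s\geq s_0$:
\begin{quote}
$(*)_s$\quad after stage $s$, the number $x$ lies in a box $p$ such that
$p$ is safe at $s$ and $k\in\tp_{\ell,s}(p)$.
\end{quote}
Then $U$ is r.e.\ and contains $X_k^\eta$. We show that $(*)_s$ implies
$(*)_{s+1}$ for $s\geq s_0$. The final position of each $x\in U$ then
belongs to $X_k$, and so $U=X_k^\eta$.

Let $m=h_{s+1}\geq b$. The number $m-1\geq\ell$ does not require
attention at stage $s+1$. Hence the positions below $m$ have the same
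$\ell$-types at $s$ and at $s+1$. Their boxes only grow at this stage, so
those which are safe at $s$ are safe at $s+1$. The new position $q$ of
$x$ satisfies $q<m$ and $q\leq p$, and is therefore safe at $s+1$. It
remains to show $k\in\tp_{\ell,s}(q)$. This is clear if $p<m$, as then
$q=p$. For $p\geq m$ there are three cases.

Case 1: Box $p$ is poured by instruction 2. Its $\ell$-type at $s$ is
genuine, so a position below $b\leq m$ has the same $\ell$-type at $s$.
As $\ell\leq s$, the choice of $q$ gives
$\tp_{\ell,s}(q)=\tp_{\ell,s}(p)$.

Case 2: Box $p$ is poured in an $e$-step with $e\geq\ell$. Then
$k\in\tp_{e,s}(p)\subseteq\tp_{e,s}(q)$.

Case 3: Box $p$ is poured in an $e$-step with $e<\ell$. The source type
is $e$-full, hence so is the $e$-type at $s$ of the target. All entries
of the target are below $m\leq p$ and $p$ is safe, so the target is
already $e$-marked at $s$. This contradicts (b), so the case does not
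occur.

\medskip\noindent
By Claim~\ref{clm:re}, and since $\eta$ itself is r.e., $R^\eta$ is r.e.\
for every $\cF$-elementary $R$. This completes the proof of (1).
\end{proof}

\section{Lattices, Structures and Families Realised by Positive
Equivalence Relations}

A bounded lattice has a \emph{$\Sigma_3$-presentation} if it has
generators $g_0,g_1,\ldots$, possibly with repetitions, such that the set
of pairs $(u,v)$ of terms in $\wedge,\vee,0,1$ with
$u(\bar g)\leq v(\bar g)$ is $\Sigma_3$. It is \emph{nontrivial} if
$0\neq1$. The Boolean case of the next theorem follows from Lachlan's
work \cite{La68}.

\begin{thm}\label{thm:sigma3}
Up to isomorphism, the lattices $\cE^*(\eta)$ are exactly the nontrivial
bounded distributive lattices with a $\Sigma_3$-presentation.
\end{thm}

\begin{proof}
The lattice $\cE^*(\eta)$ is generated by the sets $[W_e]$, and the
condition that $[W_d]\subseteq[W_e\cup D]$ for some finite $D$ is
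$\Sigma_3$.

Conversely, let $\Lambda$ be such a lattice, with generators $g_i$. Let
$B$ be the set of binary strings $\rho$ with
$$\bigwedge_{\rho(i)=1}g_i\ \not\leq\ \bigvee_{\rho(i)=0}g_i.$$
By the prime ideal theorem, $\rho\in B$ iff some homomorphism of bounded
lattices from $\Lambda$ to $\{0,1\}$ maps $g_i$ to $\rho(i)$ for all
$i<|\rho|$. So $B$ is a nonempty tree without leaves. As $B$ is $\Pi_3$,
there are uniformly $K$-r.e.\ sets $Z_\rho$ such that $Z_\rho$ is
infinite iff $\rho\in B$. Let $S$ consist of the strings $\sigma$ such
that $|Z_\rho|\geq|\sigma|$ for every prefix $\rho$ of $\sigma$,
including $\sigma$ itself. Then $S$ is $K$-r.e.\ and contains $B$, and a
string has infinitely many extensions in $S$ iff it belongs to $B$.

Let $\sigma_0,\sigma_1,\ldots$ be a $K$-recursive one-one enumeration of
$S$ and put
$$X_i=\{n:i<|\sigma_n|\mbox{ and }\sigma_n(i)=1\}.$$
Let $u,v$ be terms in the first $k$ variables. The set
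$u(\bar X)-v(\bar X)$ is infinite iff some $\rho\in B$ of length $k$
gives $u$ the value $1$ and $v$ the value $0$. By the prime ideal theorem
this holds iff $u(\bar g)\not\leq v(\bar g)$. Hence the sets
$u(\bar X)\cup D$, with $u$ a term and $D$ finite, form a $K$-indexed set
lattice whose quotient modulo finite sets is $\Lambda$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\noindent
One can now say exactly which first-order facts about the lattice of
r.e.\ sets remain true in every world.

\begin{cor}\label{cor:fo}
Let $\psi$ be a first-order sentence about bounded lattices.
\begin{enumerate}[(a)]
\item $\psi$ holds in all $\cE^*(\eta)$ iff it holds in all nontrivial
bounded distributive lattices.
\item $\psi$ holds in all $\cE(\eta)$ iff it holds in all bounded
distributive lattices with infinitely many atoms in which $x\leq y$
whenever every atom below $x$ is below $y$.
\end{enumerate}
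\end{cor}

\begin{proof}
The lattices $\cE^*(\eta)$ and $\cE(\eta)$ satisfy the respective axioms,
and both sets of axioms are recursive. If $\psi$ fails in a model of the
axioms, then the Henkin construction gives a countable model with
$K$-recursive elementary diagram in which it fails. For (a), apply
Theorem~\ref{thm:sigma3} to this model. For (b), list its atoms
$K$-recursively and without repetition as $p_0,p_1,\ldots$. By
distributivity, an atom below $x\vee y$ is below $x$ or below $y$. So
$x\mapsto\{n:p_n\leq x\}$ is an isomorphism onto a $K$-indexed set
lattice, and Theorem~\ref{thm:main} applies.
\end{proof}

\noindent
Recall that $\eta$ \emph{realises} a structure if the structure has a
copy on the $\eta$-classes whose relations are r.e.\ and whose operations
are induced by recursive functions \cite{GKS16}. In \cite{GJKS14,GKS16},
positive equivalence relations are ordered by the graphs or algebras they
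realise, and the extreme elements of these orders are studied. The next
result gives, for each world, a relation which is least for all finite
signatures at once.

\begin{cor}
Let $\cF$ and $\eta$ be as in Theorem~\ref{thm:main}(1). Each structure
of finite signature realised by $\eta$ is realised by every $\eta'$ with
$\cF\subseteq\cW(\eta')$. In particular, if $\cF$ consists of $\N$ and
the finite sets, then $\eta$ realises exactly those structures of finite
signature which are realised by all positive equivalence relations.
\end{cor}

\begin{proof}
Transfer the structure to $\N$ along $[a_n]\mapsto n$. Its relations and
the graphs of its operations become $\cF$-elementary, so they are r.e.\
over $\eta'$. An operation on classes with an r.e.\ graph is induced by a
recursive function, which searches the graph for a value.
\end{proof}

\noindent
The last two corollaries concern the families to be learnt.

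\begin{cor}
Let $\cC$ be a family of subsets of $\N$ which contains all finite sets.
Then $\{X^\eta:X\in\cC\}$ is an $\eta$-family for some $\eta$ iff $\cC$
is $K$-indexed.
\end{cor}

\begin{proof}
Necessity holds as $n\mapsto a_n$ is $K$-recursive. If
$\cC=\{C_0,C_1,\ldots\}$ is $K$-indexed, then so is the set lattice it
generates; let $\eta$ have this world. We use a standard argument on
index sets. The condition $[W_e]=C_k^\eta$ is $\Pi_1$ relative to $K$, so
it is equivalent to a recursive predicate $P(e,k,s)$ being true for
infinitely many $s$. The set $\bigcup\{[W_{e,s}]:P(e,k,s)\}$ equals
$C_k^\eta$ if the condition holds and is $\eta$-finite otherwise. Thus
the family is uniformly r.e., and Proposition~\ref{prop:family} applies.
\end{proof}

\begin{cor}\label{cor:nofin}
Every world is the world of some $\eta$ which has no finitely learnable
$\eta$-family. This includes the classical world, which consists of all
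r.e.\ sets.
\end{cor}

\begin{proof}
Take $\eta$ from Theorem~\ref{thm:main} and use the counting argument of
\cite[Theorem 26]{BGJLS}. Suppose that a finite learner learns an
$\eta$-family with one-one numbering $B_0,B_1,\ldots$. Compute the finite
set $D_i$ of data seen on a recursive text for $B_i$ up to the first
conjecture. Then $D_i\not\subseteq B_j$ for $j\neq i$, so the sets
$[D_i]$ are distinct. By Theorem~\ref{thm:main}(2), for some $n$ all
$D_i$ with $i\leq2^n$ lie below $a_n$ and hence inside $A_n$. But $A_n$
has only $2^n$ $\eta$-closed subsets.
\end{proof}

\section{The Non-Union Theorem for Teams: All Positive Equivalence
Relations}

Although the worlds differ widely, the main separations of \cite{BGJLS}
hold in a much stronger form in each of them. The next theorem contains
Theorems 11 and 13 of that paper and the failure of closure under union
in its Theorem 16(a).

\begin{thm}\label{thm:absolute}
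For every $\eta$ there are $\Ex$-learnable $\eta$-families
$\cL_1,\cL_2,\ldots$ such that:
\begin{enumerate}[(1)]
\item for each $n\geq1$, $\cL_1\cup\cdots\cup\cL_n$ is an $\eta$-family
which is not $\Vac$-learnable with probability above $1/n$;
\item $\bigcup_n\cL_n$ is a $\BC$-learnable $\eta$-family.
\end{enumerate}
In particular, for each $n\geq1$ some $\eta$-family is $\Ex$-learnable by
a team of $n+1$ but not $\Vac$-learnable by a team of $n$, and some
$\BC$-learnable $\eta$-family is not $\Vac$-learnable with any positive
probability.
\end{thm}

\noindent
For a probabilistic learner $M$, say that a pair $(\sigma,b)$ \emph{holds
weight $w$ on $L$} if $\sigma$ is a string over $L$ and
$\mu_{\sigma\tau}(\{0,\ldots,b\})\geq w$ for all $\tau$ over $L$. For
rational $w$, this can be decided with oracle $K$, uniformly in $M$ and
an index of $L$. No pair holds a weight above $1$.

\begin{prop}\label{prop:weight}
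Let $M$ $\Vac$-learn $L$ with probability above $q$. Then some pair holds
weight $q$ on $L$. If $(\sigma,b)$ holds weight $w$ on $L$ and $L$ has no
index in $\{0,\ldots,b\}$, then some pair holds weight $w+q$ on $L$.
\end{prop}

\begin{proof}
The first statement follows from Proposition~\ref{prop:lock}(b). For the
second, apply that proposition to $\sigma$ and obtain $\sigma'$ and a
bound $b'\geq b$. After any extension of $\sigma'$ over $L$, the
conjectures up to $b$ have probability at least $w$ and the indices of
$L$ up to $b'$ have probability at least $q$. These two sets of
conjectures are disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:absolute}]
The case distinction follows an idea from \cite[Theorem 11]{BGJLS}:
either the $\eta$-finite sets already give the result, or a learner for
them yields large r.e.\ sets. Let $\cS_n$ be the family of all unions of
exactly $n$ classes different from $[a_0]$.

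\medskip
Case 1: For no $n$ is $\cS_1\cup\cdots\cup\cS_n$ $\Vac$-learnable with
probability above $1/n$. Let $\cL_n=\cS_n\cup\{A_m:m\geq1\}$. These
families and the unions in the theorem are $\eta$-families by
Corollary~\ref{cor:family}. If $a_0$ occurs in the text, an $\Ex$-learner
for $\cL_n$ finds in the limit the least $m$ for which $a_m$ does not
occur. Otherwise it finds in the limit the first $n$ numbers $a_i$ which
do occur. All sets involved are $\eta$-finite, so conjecturing
$[\cnt(\sigma)]$ on input $\sigma$ $\BC$-learns $\bigcup_n\cL_n$.

\medskip
Case 2: For some $n$ and some rational $q>1/n$, a learner $M$
$\Vac$-learns $\cS_1\cup\cdots\cup\cS_n$ with probability above $q$.

\begin{clm}
With oracle $K$ one can compute least representatives $c_0<c_1<\ldots$
and indices of $\eta$-cofinite r.e.\ sets $V_0,V_1,\ldots$ such that
$c_i$ is the least number outside $V_i$.
\end{clm}

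\noindent{\it Proof:}
Call a nonempty finite set $F\subseteq\{a_1,a_2,\ldots\}$ \emph{heavy} if
some pair holds weight $q|F|$ on $[F]$. Being heavy is $K$-r.e. All
singletons are heavy, and no set with $n$ or more elements is. So there
is a largest $j$ for which infinitely many heavy sets have $j$ elements,
and $1\leq j<n$.

Let $F$ be heavy with $|F|=j$, as witnessed by $(\sigma,b)$. Put
$$V=\{x:\mu_{\sigma\tau}(\{0,\ldots,b\})<qj
\mbox{ for some $\tau$ over }[F\cup\{x\}]\}.$$
This set is r.e.\ uniformly in $F,\sigma,b$; it is $\eta$-closed and
disjoint from $[F]$. Let $i\geq1$ and $a_i\notin V\cup F$. Then
$(\sigma,b)$ holds weight $qj$ on $[F\cup\{a_i\}]$, and $M$ learns this
set. By Proposition~\ref{prop:weight}, either the set has an index at
most $b$ or $F\cup\{a_i\}$ is heavy. Each alternative holds for only
finitely many $i$. Hence $V$ is $\eta$-cofinite.

Using $K$, find such sets $F$ with strictly increasing maxima
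$c_0,c_1,\ldots$, together with witnesses. Let $V_i$ be the union of the
corresponding $V$ with $[\{x:x<c_i\}]$. This proves the claim.

\medskip\noindent
For a strictly increasing tuple $u=(i_1,\ldots,i_k)$ of positive numbers,
possibly empty, let
$$L_u=V_0\cap V_{i_1}\cap\cdots\cap V_{i_k}.$$
Call $u$ \emph{proper} if $c_i\in L_v$ whenever $vi$ is a prefix of $u$,
where $vi$ is the tuple $v$ followed by $i$. Properness is $K$-decidable.
For proper $u$ one has:
\begin{enumerate}[(i)]
\item If $vi$ is a prefix of $u$, then $i$ is the least number with
$c_i\in L_v-L_u$.
\item If $D\subseteq L_u$ is finite, then for almost all $i$ the tuple
$ui$ is proper and $D\subseteq L_{ui}$. The sets $L_{ui}$ with $ui$
proper are pairwise distinct.
\end{enumerate}
For (i), note that $c_i\in L_v-V_i$, while every number below $c_i$ lies
in all $V_{i'}$ with $i'\geq i$. The first part of (ii) holds as $L_u$ is
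$\eta$-cofinite and $D$ lies below almost all $c_i$. The second part
follows from (i).

\medskip\noindent
{\bf The families.} Let $(N_i,q_i)$, $i\geq1$, be a recursive sequence in
which each pair of a listed probabilistic learner and a positive rational
occurs infinitely often. We enumerate a forest of proper tuples, called
\emph{nodes}, with oracle $K$. Its roots are the proper tuples $(i)$; by
(ii), almost every $(i)$ is a root. The tree above $(i)$ is built in
rounds $k=1,2,\ldots$ as follows.
\begin{quote}
Search for a node $u$ of length $k$ in this tree and a pair $(\sigma,b)$
which, for the learner $N_i$, holds weight $kq_i$ on $L_u$. When they are
found, choose $b+2$ proper tuples $ui'$ with
$\cnt(\sigma)\subseteq L_{ui'}$, make them the children of $u$, and go to
round $k+1$.
\end{quote}
A search may run forever. The set of nodes is $K$-r.e. The map $\gamma$
which sends a node with children to the finite set of its children, and
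is undefined elsewhere, is partial $K$-recursive. Let
$$\cL_k=\{L_u:u\mbox{ is a node of length }k\}\cup\{A_m:c_0\in A_m\}.$$
These families and the unions in the theorem are $\eta$-families by
Corollary~\ref{cor:family}.

\medskip\noindent
{\bf The lower bound.} Suppose that, for some $n$ and some rational
$q'>1/n$, a listed learner $N$ $\Vac$-learns $\cL_1\cup\cdots\cup\cL_n$
with probability above $q'$. Take a root $(i)$ with $(N_i,q_i)=(N,q')$.
The search in round $1$ succeeds by Proposition~\ref{prop:weight}.
Suppose that round $k<n$ finds $u$ and $(\sigma,b)$. Among the $b+2$
distinct sets given by the children of $u$, one has no index at most $b$.
This set lies between $\cnt(\sigma)$ and $L_u$, so $(\sigma,b)$ holds
weight $kq'$ on it. It belongs to $\cL_{k+1}$, and
Proposition~\ref{prop:weight} shows that round $k+1$ succeeds. Thus round
$n$ finds a pair holding weight $nq'>1$, which is impossible.

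\medskip\noindent
{\bf The learners.} No $L_u$ contains $c_0$. If $c_0$ occurs in the text,
all learners look for the least $m$ such that $a_m$ does not occur and
conjecture $A_m$. So consider a text for $L=L_u$, where $u$ is a node.
For fixed $v$ and $i$, the truth value of the test ``$c_i\in L_v-L$'' can
be computed in the limit from the text. A learner which knows the length
of $u$ can therefore, by (i), find the entries of $u$ one after the other
in the limit, and then find an index of $L_u$ in the limit. Hence each
$\cL_k$ is $\Ex$-learnable.

The $\BC$-learner does not know the length of $u$. It uses a recursive
approximation to $\gamma$ which converges on the domain of $\gamma$. As
this domain is $\Sigma_2$, there is also a recursive predicate $Q(v,t)$
which holds for infinitely many $t$ iff $\gamma(v)$ is undefined. At time
$t\geq1$ the learner forms tuples $v_1,\ldots,v_l$ as follows. The tuple
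$v_1$ consists of its present guess for the first entry of $u$. Given
$v_k$ with $k<t$, it takes $v_{k+1}=v_ki$ for the least $i$ such that
$v_ki$ lies in the present approximation to $\gamma(v_k)$ and the test
``$c_i\in L_{v_k}-L$'' presently appears true. If there is no such $i$,
or if $k=t$, then $l=k$. Let $G_k$ be the set given by the present guess
for an index of $L_{v_k}$. The learner conjectures the r.e.\ set
$$\bigcup\,\{G_1\cap\cdots\cap G_k :\ k=l,\mbox{ or }k<l
\mbox{ and }Q(v_k,t')\mbox{ for some }t'>t\}.$$

Let $d$ be the length of $u$. For all large $t$, the tuples
$v_1,\ldots,v_d$ are the nonempty prefixes of $u$, one has $G_k=L_{v_k}$
for $k\leq d$, and $Q(v_k,t')$ fails for all $k<d$ and $t'>t$. So only
terms with $k\geq d$ occur in the union. All of them are subsets of $L$,
and the term for $k=d$ equals $L$. This term does occur. If $\gamma(u)$
is undefined, then $Q(u,t')$ holds for some $t'>t$. If $\gamma(u)$ is
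defined, then for large $t$ none of the finitely many children of $u$
passes the test, and so $l=d$. Hence almost all conjectures are correct.
\end{proof}

\section{Behaviourally Correct Teams and Special Positive Equivalence
Relations}

For behaviourally correct teams the answer depends on the world. Note
that $\cE(\eta)$ is itself an $\eta$-family, by
Proposition~\ref{prop:family}. It is never $\BC$-learnable by a single
learner \cite[Theorem 8]{BGJLS}, and by Theorem~\ref{thm:absolute} it is
never $\Vac$-learnable with positive probability.

\begin{defn}
The \emph{height} $h(\eta)\in\{1,2,\ldots,\infty\}$ is the supremum of
the $k$ for which $\cE^*(\eta)$ has a chain with $k+1$ elements. The
relation $\eta$ is \emph{finitely based} if there are finitely many sets
$B\in\cE(\eta)$ such that each member of $\cE(\eta)$ equals $B\cup[D]$
for one of them and some finite $D$.
\end{defn}

\noindent
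Both notions depend only on $\cW(\eta)$, and a finitely based relation
has finite height.

\begin{thm}\label{thm:bc}
Let $\eta$ be any positive equivalence relation.
\begin{enumerate}[(1)]
\item For each finite $k$ with $1\leq k\leq h(\eta)$, some $\eta$-family
is $\BC$-learnable by a team of $k+1$ but not with probability above
$1/(k+1)$.
\item If $\eta$ is finitely based, then $\cE(\eta)$ is $\BC$-learnable by
a team of $h(\eta)+1$. Hence the greatest probability with which it is
$\BC$-learnable is $1/(h(\eta)+1)$.
\item If $\eta$ is not finitely based, then $\cE(\eta)$ is not
$\BC$-learnable with any positive probability.
\end{enumerate}
\end{thm}

\begin{proof}
The lower bounds rest on an iterated failure of Angluin's tell-tale
condition \cite{An80}. Charikar, Pabbaraju and Tewari \cite{CPT25} use
this obstruction to characterise identification with lists of guesses.
Let $\cC_0,\ldots,\cC_k$ be nonempty families such that
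\begin{quote}
$(\dagger)$\quad for all $i\geq1$, $L\in\cC_i$ and finite $D\subseteq L$
there is an $L'\in\cC_{i-1}$ with $D\subseteq L'\subsetneq L$.
\end{quote}
Suppose that $M$ $\BC$-learns their union with probability above $q$.
Start with any $L_k\in\cC_k$ and apply Proposition~\ref{prop:lock}(a) and
$(\dagger)$ alternately. This gives sets
$L_k\supsetneq\cdots\supsetneq L_0$ and strings
$\sigma_k,\ldots,\sigma_0$, each extending the one before, such that
$\sigma_i$ is over $L_i$ and the indices of $L_i$ have probability at
least $q$ after each extension of $\sigma_i$ over $L_i$. The string
$\sigma_0$ is such an extension for every $i$, so $(k+1)q\leq1$. Hence
the union is not $\BC$-learnable with probability above $1/(k+1)$.

(1) Choose sets $\emptyset=B_0\subset B_1\subset\cdots\subset B_k$ in
$\cE(\eta)$ with $\eta$-infinite differences and let
$\cC_i=\{B_i\cup[D]:D\mbox{ finite}\}$. Then $(\dagger)$ holds with
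$L'=B_{i-1}\cup[D]$. The union of the $\cC_i$ is an $\eta$-family by
Proposition~\ref{prop:family}. The learner conjecturing
$B_i\cup[\cnt(\sigma)]$ $\BC$-learns $\cC_i$.

(2) The members of $\cE(\eta)$ which differ $\eta$-finitely from a given
one have a least element, namely the intersection of the base sets among
them. Call these finitely many least elements \emph{cores}. The
\emph{rank} of a core is the greatest number of strict steps in a chain
leading from $0$ to its image in $\cE^*(\eta)$. Ranks lie in
$\{0,\ldots,h(\eta)\}$, and distinct cores of equal rank are incomparable
in $\cE^*(\eta)$.

The team has one member for each rank. On input $\sigma$, this member
computes for each core $B$ of its rank the largest $s\leq|\sigma|$ such
that the part of $B$ enumerated in $s$ steps is contained in
$\cnt(\sigma)$. It takes a core $B$ for which this number is greatest and
conjectures $B\cup[\cnt(\sigma)]$. Let $L=B\cup[D]$, where $B$ is a core
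and $D$ is finite. No other core of the same rank is contained in $L$. So
on a text for $L$ the number computed for $B$ tends to infinity, while
those for the other cores of this rank stay bounded. The member for this
rank thus conjectures $L$ almost always. Optimality follows from (1).

(3) If $h(\eta)=\infty$, apply (1). Otherwise $\cE^*(\eta)$ is a
distributive lattice of finite height and hence finite. As $\eta$ is not
finitely based, some class $\cC$ of $\cE(\eta)$ modulo $\eta$-finite
differences has no least member. Being closed under intersection, it has
no minimal member either. Given $L\in\cC$ and a finite $D\subseteq L$,
one can therefore find a subset $L''\in\cC$ of $L$ which omits more than
$|D|$ classes of $L$. Then $L''\cup[D]$ is in $\cC$ and is a proper
subset of $L$. So $(\dagger)$ holds for every $k$ with
$\cC_0=\cdots=\cC_k=\cC$.
\end{proof}

\begin{cor}
For each $n\geq2$ there is an $\eta$ such that $\BC$-teams of sizes
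$1,2,\ldots,n$ learn strictly increasing collections of $\eta$-families,
and one team of size $n$ learns all $\eta$-families. The optimal
probability for $\cE(\eta)$ is then $1/n$.
\end{cor}

\begin{proof}
The sets $\{x:(x\bmod(n-1))<i\}\cup D$, with $0\leq i\leq n-1$ and $D$
finite, form a $K$-indexed set lattice. By Theorem~\ref{thm:main} it is
the world of some $\eta$. This $\eta$ is finitely based and has height
$n-1$, so Theorem~\ref{thm:bc} applies.
\end{proof}

\noindent
Word problems of groups are the motivating examples of positive
equivalence relations. They can be far from equality: Myasnikov and Osin
\cite{MO11} constructed infinite, finitely generated and recursively
presented groups in which no algorithm lists infinitely many pairwise
distinct elements. Nevertheless, the collapse just found does not occur
for groups. The proof uses the following consequence of Stallings'
theorem on ends \cite{St71}: an infinite finitely generated torsion group
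$H$ has one end. That is, if $X\subseteq H$ and $hX$ differs finitely
from $X$ for each $h\in H$, then $X$ is finite or cofinite in $H$.

\begin{thm}\label{thm:groups}
Let $\eta$ be the word problem of an infinite, finitely generated and
recursively presented group $G$. Then $h(\eta)=\infty$. Hence, for every
$n\geq1$, some $\eta$-family is $\BC$-learnable by a team of $n+1$ but
not by a team of $n$.
\end{thm}

\begin{proof}
Identify $\eta$-closed sets with subsets of $G$ and assume that
$h(\eta)$, and so $\cE^*(\eta)$, is finite. Then there is no recursive
sequence $g_0,g_1,\ldots$ of pairwise distinct elements, since the sets
$\{g_j:2^i\mbox{ divides }j\}$ would form an infinite chain in
$\cE^*(\eta)$. In particular, $G$ is a torsion group.

The group $G$ acts on $\cE^*(\eta)$ by left multiplication. The kernel
$H$ of this action has finite index, so it is infinite and finitely
generated. Some conjugacy class $X$ of $H$ is infinite. Otherwise the
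centre of $H$, which is the intersection of the centralisers of the
generators, would have finite index; it would then be an infinite
finitely generated abelian torsion group, which is impossible.

The set $X$ is r.e.\ and does not contain $1$. By the choice of $H$, each
$hX$ with $h\in H$ differs finitely from $X$. So $X$ is cofinite in $H$.
Starting with $g_0=1$, one can therefore effectively choose $g_j$ in the
nonempty r.e.\ set $\bigcap_{i<j}g_iX$. As $1\notin X$, the $g_j$ are
pairwise distinct, a contradiction. The last statement follows from
Theorem~\ref{thm:bc}(1).
\end{proof}

\section{Conclusion}

The present work determined the worlds given by positive equivalence
relations with infinitely many classes. They are the $K$-indexed set
lattices, and modulo finite sets they are the nontrivial bounded
distributive lattices with a $\Sigma_3$-presentation. Learning-theoretic
statements relate to the world in three different ways. Some hold
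everywhere, such as the strictness of the explanatory and vacillatory
team hierarchies. Some are decided by the world, such as the optimal
probability of learning all closed r.e.\ sets behaviourally correctly.
Some are not decided by it: by Corollary~\ref{cor:nofin}, a relation can
have the same world as equality and yet have no finitely learnable
family.

Two questions remain open. First, Theorem~\ref{thm:bc} determines the
behaviourally correct team hierarchy when $\eta$ is finitely based or has
infinite height. In the remaining case it shows that the hierarchy is
strict up to size $h(\eta)+1$ and that no team learns all of $\cE(\eta)$,
but it does not say whether larger teams keep gaining power. Second,
Theorem~\ref{thm:main} realises, for each world, the smallest possible
collection of r.e.\ relations of higher arity. It would be interesting to
characterise all collections of such relations that can occur.

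\end{document}
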